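\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\iu}{\mathrm{i}}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\def \noi {\medskip\noindent}

\begin{document}

\title{On how far a policy is from being a Condorcet winner with an even number of voters: sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatial majority voting with $2n\geq 4$ voters and strictly concave pay-offs in dimension $k\geq2$. Bhattacharya and Ciardiello showed that, with smooth pay-offs, an interior policy which is the ideal point of at most one voter is never a Condorcet winner. We give a sharp quantitative form of their theorem. Each voter's reluctance to move a given distance from a policy is measured by a number in $[0,1]$. If the policy beats all policies on a feasible sphere around it, then these numbers add up to at least $2$, {\em in every dimension.} This gives the optimal lower bound on the total size of the kinks in pay-offs at an interior Condorcet winner. For Euclidean voters it shows that a policy at distances $d_i>0$ from the ideal points fails to beat some policy on every such sphere of radius at most $4/\sum_i d_i^{-1}$, and $4$ is optimal. The analogous bound $2r$ for majorities of $n+r$ voters is valid if and only if $r=1$ or $k\leq3$.
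\end{abstract}

\noi {\em Keywords:} Spatial voting situations; Core; Condorcet winner; Plank theorems.

\newpage

\section{Introduction}

In spatial majority voting the parity of the electorate matters. If an odd number of voters have strictly concave pay-offs, a policy in the core beats every other policy (Cox, 1987). Bhattacharya and Ciardiello (2022) proved that with an even number of voters an interior core point {\em never} does so, provided that pay-offs are also continuously differentiable and at most one ideal point lies there. Their theorem leaves two questions. How far away can an unbeaten policy be found? And what remains true if pay-offs have kinks?

This note answers both through one inequality. The {\em inertia} of a voter, defined in Section 2, is $0$ if she welcomes a step of a given length in an entire open hemisphere of directions, and $1$ if she welcomes it in none. We show that if an interior policy beats everything on a sphere around it, then the total inertia of an even electorate is at least $2$ (Proposition 1). For smooth pay-offs and vanishing steps, total inertia counts the ideal points at the policy, so this contains the theorem above for $k\geq2$. It also gives bounds with optimal constants on kinks and on distances (Corollaries 1 and 2). We then determine exactly when the inequality extends to larger majorities (Proposition 2), and refine the distance bound at a core point (Proposition 3).

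The argument of Bhattacharya and Ciardiello is that every line through a Condorcet winner is blocked by two voters. In quantitative form this says that certain centred planks cover a ball {\em twice}. One might therefore expect our bound to follow from the plank theorem of Bang (1951), or from its spherical version by Jiang and Polyanskii (2017). But those concern single coverings, and for thin planks they give the constants $1$ and $\pi/2$. The area argument of Moese (1932) gives $2$ only in dimensions up to three, and such volumetric bounds for multiple coverings deteriorate with the dimension (Akopyan et al., 2019, Section 8). Indeed, for every larger majority the expected bound is false from dimension four on. Our proof builds on the maximization method of Ortega-Moreno (2021), Zhao (2022) and Glazyrin et al.\ (2021).

Within voting theory, Bhattacharya and Ciardiello (2024) develop the odd--even contrast further. Their 2026 paper treats Euclidean voters and a singleton interior core which is nobody's ideal point. It shows that the set not beaten by the core is star-shaped, and that the core can be reached by successive dominations. Cr\`es and Tvede (2025) give {\em sufficient} conditions for a majority equilibrium in terms of narrow cones of preferred directions, whereas our conditions are necessary ones. We know of no earlier version of the bounds below.

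Section 2 fixes notation, Section 3 states and proves the results, and Section 4 concludes.

\section{Preliminary definitions and notation}

The policy space $Z\subseteq\R^k$, $k\geq2$, is compact, convex and full-dimensional. Except in Proposition $1'$, the set $N$ of voters has $2n$ elements, $n\geq2$. Voter $i$ has a continuous and strictly concave pay-off $u_i:Z\to\R$, whose maximizer $\bar x_i$ is her ideal point. Differentiability is assumed only where stated. She is {\em Euclidean} if $u_i(x)=-\|x-\bar x_i\|^2$. We call $G=(Z,N,(u_i)_{i\in N})$ a voting situation, and write $\Sp$ for the unit sphere of $\R^k$.

\begin{Def}[Domination and the Core]
A policy $x$ dominates (or beats) $y$, written $x\succ y$, if more than half of the voters have $u_i(x)>u_i(y)$. The core $K$ is the set of undominated policies. A Condorcet winner is a policy which dominates all others.
\end{Def}

Throughout, $z$ is an interior point of $Z$. A radius $R>0$ is {\em feasible} if $z+R\Sp\subseteq Z$.

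\begin{Def}[Inertia]
Let $R$ be feasible. A pair $(a,c)\in\Sp\times[0,1]$ is admissible for voter $i$ if
$$u_i(z+Rv)>u_i(z)\quad\mbox{for every } v\in\Sp \mbox{ with } a\cdot v>c.$$
Her inertia $\kappa_i(z,R)$ is the least $c$ occurring in an admissible pair.
\end{Def}

Every pair with $c=1$ is admissible, and limits of admissible pairs are admissible, so the least value exists. By concavity a voter who welcomes a step also welcomes any shorter step in the same direction. Hence $\kappa_i(z,R)$ is non-decreasing in $R$, and we may define the {\em kink} of $u_i$ at $z$ as $\kappa_i(z)=\lim_{R\downarrow0}\kappa_i(z,R)$. Three observations relate these numbers to familiar ones.

\noi (A) {\em $\kappa_i(z)=1$ if and only if $z=\bar x_i$.} For if $z\neq\bar x_i$, then for small $R$ the welcome directions form a non-empty open subset of $\Sp$.

\noi (B) {\em If $z\neq\bar x_i$ and all supergradients of $u_i$ at $z$ lie within an angle $\alpha<\pi/2$ of some $a\in\Sp$, then $\kappa_i(z)\leq\sin\alpha$. In particular, $\kappa_i(z)=0$ if $z\ne\bar x_i$ and $u_i$ is differentiable at $z$.} Indeed, the derivative of $u_i$ in direction $v$ is the minimum of $g\cdot v$ over the supergradients $g$ (Rockafellar, 1970, Theorem 23.4). For $c>\sin\alpha$ it is positive on $\{v\in\Sp:a\cdot v\geq c\}$. By compactness, one small $R$ makes all these directions welcome.

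\noi (C) {\em Suppose $\nabla u_i$ is Lipschitz with constant $L_i>0$, and put $d_i=\|\nabla u_i(z)\|/L_i$. Then the direction of $\nabla u_i(z)$, together with
$$c_i(R)=\min\{1,R/(2d_i)\},$$
is an admissible pair.} This follows from $u_i(z+Rv)-u_i(z)\geq R\,\nabla u_i(z)\cdot v-L_iR^2/2$. If $d_i=0$, i.e., $z=\bar x_i$, we take $c_i(R)=1$ and any direction. For a Euclidean voter $L_i=2$ and $d_i=\|\bar x_i-z\|$.

\section{The results and some discussions}

Our central inequality is the following.

\noi {\bf Proposition 1} {\em Let $R$ be feasible and suppose that $z$ dominates every policy at distance $R$ from it. Then
$$\sum_{i\in N}\kappa_i(z,R)\geq2.$$
Equality requires two of the terms to be $1$ and all the others to be $0$.}

\noi {\bf Corollary 1} {\em If the interior point $z$ is a Condorcet winner, then $\sum_i\kappa_i(z)\geq2$, with equality only if $z$ is the ideal point of two voters. For all $n,k\geq2$ the sum can be arbitrarily close to $2$ at a Condorcet winner which is nobody's ideal point.}

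\noi {\bf Corollary 2} {\em Suppose the pay-offs have Lipschitz gradients, with $d_i$ as in (C). Then $z$ fails to dominate some policy at distance $R$ for every feasible
$$R\leq\frac{4}{\sum_{i\in N}1/d_i}\quad\mbox{if $z$ is nobody's ideal point,}$$
$$R\leq\frac{2}{\sum_{i\neq l}1/d_i}\quad\mbox{if $z$ is the ideal point of voter $l$ alone.}$$
For all $n,k\geq2$ neither numerator can be increased, even for Euclidean voters with $K=\{z\}$.}

\noi {\em Remark 1} By (A) and (B), Corollary 1 contains Proposition 1 of Bhattacharya and Ciardiello (2022) for $k\geq2$. The case they exclude, two ideal points at $z$, is the only one in which equality can hold. Note also that Corollary 2 does not require $z$ to be in the core, or the core to be non-empty.

\noi For comparison, here is the odd case, which follows directly from known covering theorems.

\noi {\bf Proposition $1'$} {\em If $|N|$ is odd, the hypotheses of Proposition 1 imply $\sum_i\kappa_i(z,R)\geq1$.}

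\noi In both cases the bound equals the smallest winning margin. This suggests that a margin of $2r$ needs total inertia $2r$. Say that $z$ {\em $r$-dominates} $y$ if at least $n+r$ of the $2n$ voters strictly prefer $z$ to $y$.

\noi {\bf Proposition 2} {\em Fix integers $k\geq2$ and $r\geq1$. Consider the assertion that, in every $k$-dimensional voting situation with an even electorate, $\sum_i\kappa_i(z,R)\geq2r$ whenever $z$ $r$-dominates all policies at a feasible distance $R$. It is true if $r=1$ or $k\leq3$. In all other cases it is false, even for Euclidean voters.}

\noi Finally, at a core point the distance bound can be refined to one which is exact for prescribed distances.

\noi {\bf Proposition 3} {\em Suppose the pay-offs have Lipschitz gradients, $z\in K$ is interior, and at most one $d_i$ is zero. Let $R^*>0$ be the unique solution of
$$\sum_{i\in N}\arcsin c_i(R^*)=\pi.$$
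(i) For every feasible $R<R^*$, $z$ fails to dominate some policy at distance $R$.

\noindent (ii) Take any $2n$ non-negative numbers $d_i$ such that either exactly one is zero, or all are positive and they come in equal pairs. For every $k\geq2$ there is a Euclidean situation with these distances in which $K=\{z\}$ and $z$ dominates every policy farther away than $R^*$. Here $Z$ may be any sufficiently large ball centred at $z$.}

\noi The proofs use two known facts and three lemmas. For $a\in\Sp$ and $-\pi/2\leq\phi\leq\psi\leq\pi/2$, the set $\{v\in\Sp:\sin\phi\leq a\cdot v\leq\sin\psi\}$ is a {\em spherical segment} of width $\psi-\phi$. If $-\phi=\psi=\alpha$ it is a {\em zone} of half-width $\alpha$.

\noi {\bf Fact 1} If finitely many spherical segments cover $\Sp$, their widths add up to at least $\pi$.

\noi This is due to Jiang and Polyanskii (2017) for zones and to Glazyrin et al.\ (2021, Corollary 1.15) in general.

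\noi {\bf Fact 2} For each $s>0$ there is a probability measure $\mu_s$ on $[0,2\pi]$ such that every complex polynomial $P$ satisfies
$$\log|P(e^{-s})|\leq\int\log|P(e^{\iu\theta})|\,d\mu_s(\theta).$$

\noi Here $\mu_s$ is given by the Poisson kernel at $e^{-s}$, and the inequality expresses the subharmonicity of $\log|P|$ (see Ransford, 1995, Chapter 2).

\noi The first lemma is a quantitative form of Lemma 1 of Bhattacharya and Ciardiello (2022).

\noi {\bf Lemma 1} {\em Suppose $z$ $r$-dominates all policies at a feasible distance $R$, and let $(a_i,c_i)$ be admissible for $i$, for each $i\in N$. Then every $v\in\Sp$ lies in at least $2r$ of the zones $\{v\in\Sp:|a_i\cdot v|\leq c_i\}$.}

\noi {\bf Proof of Lemma 1.} Voters with $a_i\cdot v>c_i$ prefer $z+Rv$ to $z$, so there are at most $n-r$ of them. Using $z-Rv$, at most $n-r$ voters have $a_i\cdot v<-c_i$. At least $2r$ voters remain. \qed

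\noi {\bf Lemma 2} {\em If every point of $\Sp$ lies in at least two of the zones $\{v:|a_j\cdot v|\leq\sin\alpha_j\}$, $j=1,\dots,m$, then $\sum_j\alpha_j\geq\pi/\sqrt2$.}

\noi Glazyrin et al.\ prove Fact 1 by cutting the segments into thin slices, maximizing a product with one linear factor per slice, and restricting it to a great circle. The function $F$ below is a continuous version of the logarithm of their product. Instead of locating the zero nearest to the maximizer, we differentiate in an imaginary direction. This allows the contributions of two zones to be added.

\noi {\bf Proof of Lemma 2.} The zones still cover $\Sp$ after any one is removed. So if some $\alpha_j=\pi/2$, Fact 1 gives $\sum_j\alpha_j\geq\pi$. Otherwise choose any $\beta_j\in(\alpha_j,\pi/2)$. It suffices to prove that $B=\sum_j\beta_j\geq\pi/\sqrt2$.

\noi {\em Step 1: a maximizer.} Let $\omega_j(b)=(1-b^2)^{-1/2}$ for $|b|<\sin\beta_j$, and $\omega_j(b)=0$ for other real $b$. This function is bounded and has integral $2\beta_j$. For complex $\zeta$ put
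$$g_j(\zeta)=\int\log|\zeta-b|\,\omega_j(b)\,db.$$
For $t\in[-1,1]$ and small real $\delta\neq0$, the substitution $t-b=\delta\tau$ gives
\begin{equation}\label{cont}
|g_j(t+\delta)-g_j(t)|\leq\|\omega_j\|_\infty|\delta|\int_{|\tau|\leq2/|\delta|}\Big|\log\big|1+\tfrac1\tau\big|\Big|\,d\tau=O\Big(|\delta|\log\frac1{|\delta|}\Big).
\end{equation}
Thus $F(v)=\sum_jg_j(a_j\cdot v)$ is continuous on $\Sp$. Let $x$ maximize it. Fix a unit vector $h$ orthogonal to $x$, and write $p_j=a_j\cdot x$ and $q_j=a_j\cdot h$.

\noi {\em Step 2: an upper estimate.} For real $b$ consider
$$P(w)=\tfrac12(p_j-\iu q_j)w^2-bw+\tfrac12(p_j+\iu q_j).$$
Direct computation shows that
\begin{align*}
|P(e^{\iu\theta})|&=|a_j\cdot(x\cos\theta+h\sin\theta)-b|,\\
|P(e^{-s})|&=e^{-s}\,|p_j\cosh s+\iu q_j\sinh s-b|.
\end{align*}
Apply Fact 2, integrate against $\omega_j(b)\,db$ and sum over $j$. The integrands are bounded above, so the order of integration may be exchanged. We obtain
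$$\sum_jg_j(p_j\cosh s+\iu q_j\sinh s)\leq2Bs+\int F(x\cos\theta+h\sin\theta)\,d\mu_s(\theta).$$
The last integral is at most $F(x)$. Hence, with $\Delta_j(s)=g_j(p_j\cosh s+\iu q_j\sinh s)-g_j(p_j)$,
\begin{equation}\label{upper}
\sum_j\Delta_j(s)\leq2Bs\quad\mbox{for all }s>0.
\end{equation}

\noi {\em Step 3: the limit $s\downarrow0$.} Since $\cosh s-1=O(s^2)$, (\ref{cont}) gives $g_j(p_j\cosh s)-g_j(p_j)=o(s)$. Put $\eta=|q_j|\sinh s$. Substituting $b=p_j\cosh s+\eta\tau$ in $g_j(p_j\cosh s+\iu q_j\sinh s)-g_j(p_j\cosh s)$, we find
$$\Delta_j(s)=\frac{\eta}{2}\int_\R\log(1+\tau^{-2})\,\omega_j(p_j\cosh s+\eta\tau)\,d\tau+o(s);$$
this also holds trivially if $q_j=0$. The first term is non-negative for every $j$. If $x$ lies in zone $j$, then $|p_j|<\sin\beta_j$, so $\omega_j$ is continuous at $p_j$. As $\int_\R\log(1+\tau^{-2})\,d\tau=2\pi$, dominated convergence then gives
$$\lim_{s\downarrow0}\frac{\Delta_j(s)}{s}=\frac{\pi|q_j|}{\sqrt{1-p_j^2}}=\pi|\nu_j\cdot h|,\qquad\mbox{where }\nu_j=\frac{a_j-p_jx}{\sqrt{1-p_j^2}}.$$
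The vector $\nu_j$ has length one, is orthogonal to $x$, and does not depend on $h$.

\noi {\em Step 4: the choice of $h$.} The point $x$ lies in two zones, say the first two. By (\ref{upper}) and Step 3,
$$\pi\big(|\nu_1\cdot h|+|\nu_2\cdot h|\big)\leq2B$$
for every unit $h$ orthogonal to $x$. One of $\nu_1+\nu_2$ and $\nu_1-\nu_2$ has length at least $\sqrt2$. Taking $h$ along it gives $\pi\sqrt2\leq2B$. \qed

\noi The next lemma says that centred planks covering a unit ball twice have total width at least $4$, which is what two copies of a single covering plank cost.

\noi {\bf Lemma 3} {\em Under the hypothesis of Lemma 2, $\sum_j\sin\alpha_j\geq2$. Equality holds only if two half-widths are $\pi/2$ and the others are $0$.}

\noi {\bf Proof of Lemma 3.} Order the zones so that $\alpha_1\geq\alpha_2\geq\cdots$, and put $T=\sum_j\sin\alpha_j$. Fact 1 gives $\sum_{j\geq2}\alpha_j\geq\pi/2$. On $[0,\pi/4]$ we have $\sin\alpha\geq(2\sqrt2/\pi)\alpha$, with equality only at the endpoints.

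Suppose first that $\alpha_1\leq\pi/4$. By Lemma 2, $T\geq(2\sqrt2/\pi)(\pi/\sqrt2)=2$. Equality would make $\pi/\sqrt2$ an integer multiple of $\pi/4$, so $T>2$.

Suppose next that $\alpha_2\leq\pi/4<\alpha_1$. Then $T>1/\sqrt2+(2\sqrt2/\pi)(\pi/2)=3/\sqrt2>2$.

Suppose finally that $\alpha_2>\pi/4$. The function $t\mapsto\sin(\min\{t,\pi/2\})$ is non-decreasing and subadditive on $[0,\infty)$, and $\sum_{j\geq3}\alpha_j\geq\pi/2-\alpha_2$. Therefore $T\geq2\sin\alpha_2+\cos\alpha_2$. This expression is concave on $[\pi/4,\pi/2]$, with end values $3/\sqrt2$ and $2$. So $T\geq2$. Equality forces $\alpha_1=\alpha_2=\pi/2$, and then the other half-widths vanish. \qed

\noi {\bf Proof of Proposition 1.} Apply Lemma 1 with $r=1$ and $c_i=\kappa_i(z,R)$, and then Lemma 3. \qed

\noi {\bf Proof of Proposition $1'$.} The count in Lemma 1 now leaves at least one voter, so the zones cover $\Sp$. Use Fact 1 and $\sin\alpha\geq2\alpha/\pi$. \qed

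\noi {\bf Proof of Corollary 1.} Let $R\downarrow0$ along a sequence for which admissible pairs $(a_i(R),\kappa_i(z,R))$ converge, say to $(a_i,\kappa_i(z))$. Given $v$, Lemma 1 supplies two zones containing it for each $R$, and the same two indices occur infinitely often. So the limiting zones also cover $\Sp$ twice. Lemma 3 and (A) give the first statement.

For the second, let $z=0$, let $e_1,e_2$ be orthonormal, and fix $\delta\in(0,\pi/2)$. Use the strictly concave pay-offs
$$u(x)=a\cdot x-c\|x\|-\|x\|^2.$$
Four voters have $(a,c)=(\pm e_1,\cos\delta)$ and $(\pm e_2,\sin\delta)$. The others form $n-2$ pairs with $(a,c)=(\pm e_2,0)$. Since $u(Rv)=R(a\cdot v-c-R)$, a voter's kink is at most $c<1$, and she strictly prefers $z$ to $Rv$ unless $a\cdot v>c$. The last inequality holds for at most one of the first four voters and at most one in each other pair, hence for at most $n-1$ voters. So $z$ is a Condorcet winner and nobody's ideal point. The total kink is at most $2\cos\delta+2\sin\delta$, which tends to $2$ as $\delta\downarrow0$. \qed

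\noi {\bf Proof of Proposition 2.} The case $r=1$ is Proposition 1. For $k=3$ we use Moese's argument. By Archimedes' theorem the zone $|a\cdot v|\leq c$ occupies the fraction $c$ of the sphere's area, so the claim follows from Lemma 1. For $k=2$, regard the $a_i$ as vectors in $\R^3$. The inequalities $|a_i\cdot v|\leq c_i$ cover the unit circle $2r$ times, hence also the unit disc, and hence, by projection, the unit sphere of $\R^3$. The same argument applies.

Now let $k\geq4$ and $r\geq2$. Take $n=r+1$, $z=0$, and a large ball as $Z$. Let $a_1,\dots,a_5\in\Sp$ be the vertices of a regular simplex in a four-dimensional subspace, so that $a_i\cdot a_j=-1/4$ for $i\neq j$. Put $\gamma=\sqrt{3/8}$ and $\sigma=\arccos\gamma$. Then
$$\cos2\sigma=-1/4,\qquad\cos(\pi-3\sigma)=3\gamma-4\gamma^3=3\gamma/2.$$
Consider the open caps of angular radius $\sigma$ around $a_1,\dots,a_5$, and the open cap of radius $\pi-3\sigma$ around $-a_1$. The first five centres are at mutual angle $2\sigma$, and the sixth is at angle at least $\pi-2\sigma$ from each of them. So the six caps are pairwise disjoint.

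Take Euclidean voters with $\bar x_i=a_i/(2\gamma)$ for $i\leq5$ and $\bar x_6=-a_1/(3\gamma)$. Place the remaining $2r-4$ ideal points at distance less than $1/2$ from $z$. A Euclidean voter strictly prefers $z$ to $Rv$ unless $\bar x_i\cdot v\geq R/2$. For $R>1$ this inequality requires that $i\leq6$ and that $v$ lie in the $i$-th cap. Hence at least $2n-1=n+r$ voters strictly prefer $z$ to $Rv$. But by (C),
$$\sum_i\kappa_i(z,R)\leq\tfrac{13}{2}\gamma R+2r-4,\qquad\mbox{and}\quad\big(\tfrac{13}{2}\gamma\big)^2=\tfrac{507}{32}<16.$$
The sum is therefore less than $2r$ for $R$ close enough to $1$. \qed

\noi {\bf Proof of Proposition 3.} The sum defining $R^*$ is continuous in $R$, starts from a limit of at most $\pi/2$, and increases strictly until it reaches $n\pi$. So $R^*$ is well defined.

\noi (i) Suppose $z$ dominates all policies at distance $R$. Let $(a_i,c_i)$ be the pairs in (C). We must show that $\sum_i\arcsin c_i\geq\pi$. If some $c_l=1$, the other zones cover $\Sp$ by Lemma 1, and Fact 1 gives the claim.

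Otherwise all gradients are non-zero, and their directions come in opposite pairs. This is the symmetry condition of Plott (1967; see also Duggan, 2018), and we recall the argument. Since $z\in K$, at most $n$ voters have $a_i\cdot v>0$ for any $v$. So exactly $n$ do whenever $v$ is orthogonal to no $a_i$. Given $a\in\Sp$, choose $w$ orthogonal to $a$ but to no $a_i\neq\pm a$. Comparing $v=w+\epsilon a$ with $v=w-\epsilon a$, for small $\epsilon$, shows that $a$ and $-a$ occur equally often among the $a_i$.

Thus $N$ splits into $n$ pairs $\{i,i'\}$ with $a_{i'}=-a_i$. If some $v$ lay outside all the segments $\{v:-c_{i'}\leq a_i\cdot v\leq c_i\}$, then one voter in each pair would prefer $z+Rv$ to $z$, contrary to $z\succ z+Rv$. So these segments cover $\Sp$, and Fact 1 gives the claim.

\noi (ii) If one distance is zero, put $m=2n-1$ and call the others $d_1,\dots,d_m$. In the paired case put $m=n$ and let $d_1,\dots,d_m$ list one distance from each pair. In both cases the angles $\alpha_j=\arcsin c_j(R^*)$, $j\leq m$, are positive and add up to $\pi/2$. As $m\geq2$, each is below $\pi/2$, so $d_j\sin\alpha_j=R^*/2$.

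Divide $[0,\pi]$ into consecutive closed intervals $I_j$ of lengths $2\alpha_j$, with midpoints $\theta_j$. In a fixed plane through $z=0$ put
$$b_j=(\cos\theta_j,\sin\theta_j),\qquad v(\psi)=(-\sin\psi,\cos\psi),$$
so that $b_j\cdot v(\psi)=\sin(\theta_j-\psi)$. In the first case the ideal points are $0$ and the points $(-1)^jd_jb_j$. In the second they are the points $\pm d_jb_j$.

Every unit vector in the plane is of the form $v=\pm v(\psi)$ with $\psi\in I_j$ for some $j$. Call two voters {\em special}: those at $0$ and $(-1)^jd_jb_j$ in the first case, and those at $\pm d_jb_j$ in the second. For $l\neq j$ the sign of $b_l\cdot v(\psi)$ is that of $l-j$. It follows that $n-1$ of the non-special voters have $\bar x_i\cdot v>0$ and $n-1$ have $\bar x_i\cdot v<0$. (In the first case this is because the signs of $(-1)^l(l-j)$ alternate as $l$ runs through the $2n-2$ indices other than $j$.) Both special voters have $\bar x_i\cdot v\leq R^*/2$, and at most one has $\bar x_i\cdot v>0$. Consequently:
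\begin{itemize}
\item[(a)] at most $n$ voters have $\bar x_i\cdot v>0$;
\item[(b)] at least $n+1$ voters have $\bar x_i\cdot v\leq R^*/2$.
\end{itemize}
By projection onto the plane, (a) and (b) hold for all $v\in\Sp$. By (a), $z\in K$. By (b), $z$ dominates every policy farther away than $R^*$.

It remains to exclude $y\neq0$ from the core. Choose a unit vector $w$ with $w\cdot y>0$ which is either orthogonal to the plane or one of $\pm v(\theta_1),\pm v(\theta_2)$. This is possible because these vectors span $\R^k$. At least $n+1$ voters have $\bar x_i\cdot w\leq0$: all do if $w$ is orthogonal to the plane, and otherwise both special voters have $\bar x_i\cdot w=0$. These voters strictly prefer $y-(w\cdot y)w$, which lies in the ball $Z$, to $y$. \qed

\noi {\bf Proof of Corollary 2.} In both cases $\sum_ic_i(R)\leq2$. If $z$ dominated all policies at distance $R$, then (C) would force equality in Proposition 1, with $\kappa_i(z,R)=c_i(R)>0$ for all $2n\geq4$ voters. This contradicts the condition for equality.

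For optimality apply Proposition 3(ii) to the distances $(1,1,D,\dots,D)$ and $(0,1,D,\dots,D)$. In both situations $R^*<2$, while the respective bounds of the Corollary tend to $2$ as $D\to\infty$. With a larger numerator they would eventually exceed $R^*$. \qed

\noi {\em Remark 2} The assumption $z\in K$ cannot be dropped from Proposition 3. Put four Euclidean voters at the vertices of a regular tetrahedron with centre $z$ and circumradius $1$. Open caps of radius $\arccos(1/\sqrt3)$ around the vertices are disjoint, so $z$ dominates every policy farther away than $2/\sqrt3$. Yet $R^*=\sqrt2$.

\section{Concluding remarks}

Lemma 3 also bounds the yolk from below. For Euclidean voters, a median hyperplane has at least $n$ ideal points on each closed side, and a yolk is a smallest ball meeting all median hyperplanes (McKelvey, 1986). Let a yolk have centre $z$ and radius $t$. Suppose the distances $d_i=\|\bar x_i-z\|$ are positive, and let $H$ be their harmonic mean. Then $t\geq H/n$. For otherwise $\sum_it/d_i<2$, and by Lemma 3 some $v\in\Sp$ satisfies $|(\bar x_i-z)\cdot v|>t$ for at least $2n-1$ voters. Replacing $v$ by $-v$ if necessary, $n$ of them have $(\bar x_i-z)\cdot v>t$. The hyperplane orthogonal to $v$ at the $n$-th largest of the projections is then median and misses the yolk.

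Two constants remain undetermined. One is the best replacement for $2r$ in Proposition 2 when $r\geq2$ and $k\geq4$. The other is the best dimension-free lower bound on $\sum_i\arcsin\kappa_i(z,R)$ under the hypotheses of Proposition 1. By Lemma 2 and Remark 2 it lies between $\pi/\sqrt2\approx2.22$ and $4\arcsin(1/\sqrt3)\approx2.46$.

\end{document}
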